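# Flexible Reserves Can Force Tight Multi-Period Storage Formulations to Have Nearly Maximal Size

Claude

*Autonomous unpublished manuscript*

**Abstract**—Tight Mixed-Integer Programming (MIP) formulations for storage with reserves are known for one time period. Elgersma et al. asked for extensions to more periods, and for a tight and small formulation in which reserves can use the full flexibility of the unit. We show that exact convex hulls cannot meet both goals in general. We study their flexible reserve model and an accurate variant of it, for one unit with time-independent parameters. Suppose that the unit is lossy, that its reserve limits and efficiency satisfy an explicit coupling condition, and that it holds more energy than one full charging period and one full discharging period together. Then an arbitrarily small change of the charge capacity forces every linear formulation of the $T$-period convex hull to have $2^{\Omega(T/\log^3T)}$ inequalities, even with extra variables. This nearly matches the enumeration of all $2^T$ mode sequences. If the charge capacity is an investment decision whose range has such a unit in its interior, the bound holds without changing any data. For rational data, linear optimization is then NP-hard with only the horizon and the objective as input. When the coupling condition fails, the operation problem has a convex hull formulation of polynomial size.

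**Index Terms**—Energy storage systems, reserves, convex hull, extended formulations, lower bounds, optimal investments.

## Nomenclature

We use the symbols of [1] together with the following scaled versions.

*Parameters:*

| Symbol | Meaning |
|---|---|
| $T,\ \Delta$ | Number and duration of the periods |
| $\eta=\eta^C\eta^D\in(0,1]$ | Round-trip efficiency |
| $S=\overline E-\underline E>0$ | Usable storage capacity |
| $a=\eta^C\Delta P^C>0,\ \ b=\Delta P^D/\eta^D>0$ | Charge/discharge capacities |
| $U=\Delta R^+/\eta^D,\ \ V=\eta^C\Delta R^-$ | Nonnegative up/down reserve limits |

*Variables:*

| Symbol | Meaning |
|---|---|
| $x_t=e_t-\underline E$ | State of charge after period $t$ |
| $u_t=\eta^C\Delta p^C_t,\ \ v_t=\Delta p^D_t/\eta^D$ | Energy stored/withdrawn |
| $\rho^+_t=\Delta r^+_t/\eta^D,\ \ \rho^-_t=\eta^C\Delta r^-_t$ | Up/down reserves |
| $\delta_t$ | Mode: 1 for charging, 0 for discharging |

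## I. Introduction

### A. Motivation

A storage unit cannot charge and discharge at the same time, but the Linear Programming (LP) relaxation of a storage MIP model may let it do so. Tighter formulations reduce this error. The best possible one describes the convex hull of the feasible schedules, so it is important to know how large such a formulation must be.

Reserves are a natural place to ask this. A discharging unit can provide down reserves by discharging less, and then by starting to charge. We call reserves *flexible* if the model allows this change of mode. It takes only a few linear constraints and no additional binary variables. We show that it can nevertheless increase the size of the convex hull from polynomial to almost the worst possible.

### B. Background & Literature Review

Pozo [2] obtained the convex hull of basic storage operation for one period. Elgersma et al. [1] used the disjunctive method of Balas [3] to obtain one-period hulls that retain the binary variable and include reserves and investments. They observe that their main reserve model is not fully flexible, and that the flexible model of Momber et al. [4] can promise reserves that cannot be delivered. They leave open both the multi-period hull and an accurate flexible model that is tight and small.

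Without reserves, the multi-period problem is tractable. For time-independent parameters, Bansal and Günlük [5] and Bakhshi and Ostrowski [6] give polynomial algorithms and extended formulations based on shortest paths. Morales [7] gives an exponential family of valid inequalities in the original variables and characterizes which of them are facets. He also notes that the network formulation can grow exponentially under self-discharge or period-dependent limits. Warehouse problems with general time-dependent data are NP-hard [8]. We know of no earlier superpolynomial lower bound on all formulations for the time-independent models of [1].

Our proofs use three existing ideas. Lower bounds are transferred through faces and projections, as in Fiorini et al. [9]. The hard polytopes are those of Göös, Jain, and Watson [10]. The digits of a real number serve as memory, as in simulations of machines by piecewise affine maps [11]. The new part is the construction of such a memory from the reserve constraints of one storage unit, with only a polylogarithmic overhead in the number of periods.

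### C. Contributions

Our contributions are the following. 1) We identify a condition on the parameters, called *coupling*, without which the operation hull has polynomial size. 2) For coupled units with $S>a+b$, we prove a lower bound of $2^{\Omega(T/\log^3T)}$ after an arbitrarily small change of the charge capacity. 3) We prove the same bound for fixed data when the charge capacity is an investment whose range has such a unit in its interior. Both cases come with an NP-hardness result. 4) Under additional conditions on $S$ and the up reserve limit, we show that projecting out the binary variables does not help.

All results cover both the model of [4] and an accurate variant. They concern exact convex hulls, and say nothing about approximations.

## II. Background: Storage Models With Flexible Reserves

### A. Modeling Storage Operation Including Flexible Reserves

The Basic Operation with Flexible reserves model of [1, Appendix C] reads as follows in scaled variables.

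---
**BOF-MIP model.** The initial state $x_0\in[0,S]$ is a variable, and for $t=1,\dots,T$:

$$x_t=x_{t-1}+u_t-v_t,\qquad 0\le x_t\le S \tag{1a}$$

$$0\le u_t\le a\delta_t,\qquad 0\le v_t\le b(1-\delta_t),\qquad \delta_t\in\{0,1\} \tag{1b}$$

$$0\le\rho^+_t\le\min\{U,\ b-v_t+u_t/\eta\} \tag{1c}$$

$$0\le\rho^-_t\le\min\{V,\ a-u_t+\eta v_t\} \tag{1d}$$

$$\rho^+_t\le x_t,\qquad \rho^-_t\le S-x_t \tag{1e}$$

---

### B. Modeling Flexible Reserves Accurately

If the up reserve is called during period $t$, the net discharge becomes $p^D_t-p^C_t+r^+_t$. Starting from the scheduled state $e_{t-1}$, there is enough energy for this exactly when $e_{t-1}-(p^D_t-p^C_t+r^+_t)\Delta/\eta^D\ge\underline E$. Treating down reserves in the same way gives the Accurate Operation with Flexible reserves model.

---
**AOF-MIP model.** Constraints (1a)–(1d), and

$$\rho^+_t\le x_{t-1}-v_t+u_t/\eta,\qquad \rho^-_t\le S-x_{t-1}-u_t+\eta v_t. \tag{2}$$

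---

In the example of [1, Appendix C], where BOF-MIP promises 16 MW of down reserve, (2) gives the correct 8 MW. In both models, zero reserves are feasible whenever (1a) and (1b) hold.

### C. Modeling Storage Investment

As in the BIR-MIP model of [1], the *investment version* of either model makes $a$ a variable in a range $[a_{\min},a_{\max}]$. The constraint $u_t\le a\delta_t$ is replaced by $u_t\le a$ and $u_t\le a_{\max}\delta_t$.

We write $\mathcal H_T$ for the convex hull of the solutions to the model under consideration.

## III. Size of Tight Storage Models

### A. Method: Obtaining Lower Bounds

The *extension complexity* $\operatorname{xc}(P)$ of a polytope $P$ is the least number of inequalities in an LP, with any extra variables, that projects onto $P$. It does not increase when we pass to a face or an affine image. Applying the method of Balas to all mode sequences gives

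$$\operatorname{xc}(\mathcal H_T)=O(T2^T). \tag{3}$$

Let $\operatorname{STAB}(G)$ be the convex hull of the incidence vectors of the stable sets of a graph $G$. There are $n$-node graphs of bounded degree with

$$\operatorname{xc}(\operatorname{STAB}(G))\ge 2^{\Omega(n/\log n)}, \tag{4}$$

by [10, Theorem 1 and the remark after it]. We obtain these polytopes from faces of $\mathcal H_T$.

The starting point is that two bounds on the same reserve can be tight together. This ties the new state $y=x_t$ to the old state $x=x_{t-1}$, as listed in Table I.

**Table I. Coupling conditions, for $\eta<1$**

| Row | Model | Condition | Tight constraints | Result |
|---|---|---|---|---|
| 1 | BOF | $R^+>P^D$ | $v=0,\ \rho^+=b+u/\eta=y$ | $y=\frac{x-\eta b}{1-\eta}$ |
| 2 | BOF | $R^->P^C,\ \eta\ne\frac12$ | $u=0,\ \rho^-=a+\eta v=S-y$ | $y=\frac{S-a-\eta x}{1-\eta}$ |
| 3 | AOF | $0<R^+<P^C+P^D$ | $v=0,\ \rho^+=U=x+u/\eta$ | $y=(1-\eta)x+\eta U$ |
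| 4 | AOF | $0<R^-<P^C+P^D,\ \eta\ne\frac12$ | $u=0,\ \rho^-=V=S-x+\eta v$ | $y=\frac{S-V-(1-\eta)x}{\eta}$ |

We call a unit **coupled** if $\eta<1$ and at least one condition for its model holds. In scaled form, the four conditions on the reserve limits are $U>b$, $V>a$, $0<U<b+a/\eta$, and $0<V<a+\eta b$.

Each slope in Table I differs from $0$ and $\pm1$. Read forwards or backwards in time, such a period therefore magnifies small differences in the state. A tiny residue left by one decision can reappear much later and constrain another decision. The digits of a number determined by the charge capacity specify the delays at which this happens. We use these delays as the wires of a circuit.

### B. Storage Operation

**Theorem 1.** *If the unit is not coupled, then the hull of the BOF-MIP or AOF-MIP model satisfies $\operatorname{xc}(\mathcal H_T)\le(T+1)^c$ for an absolute constant $c$.*

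*Proof:* See Appendix A. ∎

The proof adapts the extreme-point argument of [5], [6]. The next theorem is our main result.

**Theorem 2.** *Consider the BOF-MIP or AOF-MIP model, and fix all parameters except the charge capacity. Let $\mathcal P$ be the open set of values $a>0$ for which the unit is coupled and $S>a+b$. For every nonempty open interval $\mathcal O\subseteq\mathcal P$, there are constants $c,c'>0$ such that the following hold.*

*(a) Let $G$ have at most $N\ge2$ nodes and edges in total, and let $T\ge c'N\log^2N$. For all $a$ in some nonempty open subinterval of $\mathcal O$, the polytope $\operatorname{STAB}(G)$ is an affine image of a face of $\mathcal H_T$.*

*(b) For every sufficiently large $T$, there is a nonempty open subinterval of $\mathcal O$ on which*

$$\operatorname{xc}(\mathcal H_T)\ge2^{cT/\log^3T}.$$

*(c) If the fixed parameters are rational, linear optimization over $\mathcal H_T$ is NP-hard. The input consists of $T$, the objective, and a rational $a\in\mathcal O$.*

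*Moreover, for every $a$ in a countable intersection of dense open subsets of $\mathcal P$, we have $\operatorname{xc}(\mathcal H_T)\ge2^{T/\log^4T}$ for infinitely many $T$.*

*Proof:* See Appendices B–E. ∎

Thus, near every coupled unit with $S>a+b$, the exponent in (3) is optimal up to a polylogarithmic factor. This holds however small the losses are. For $S>a+b$, Theorem 1 shows that the coupling condition cannot be weakened.

### C. Storage Investment

In Theorem 2 we choose the charge capacity. In an investment model, a face of the hull can make this choice.

**Theorem 3.** *Fix all data of the investment version of either model. Suppose that for some $a\in(a_{\min},a_{\max})$ the unit is coupled and $S>a+b$. Then*

$$2^{\Omega(T/\log^3T)}\le\operatorname{xc}(\mathcal H_T)\le O(T2^T).$$

*If the data are rational, linear optimization over $\mathcal H_T$ is NP-hard with only $T$ and the objective as input.*

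*Proof:* See Appendix F. ∎

The lower bound persists if the discharge and storage capacities are also investments and the assumption holds at their upper bounds, since fixing them there defines a face.

### D. Formulations Without Binary Variables

An LP approximation need not contain $\delta$, as in [2]. For units of longer duration, omitting it does not avoid the lower bounds.

**Theorem 4.** *Theorems 2 and 3 also hold for the projection of $\mathcal H_T$ that omits $\delta$, if the requirement $S>a+b$ is replaced by*

$$0<U<b+a/\eta,\qquad U\ne b,\qquad S>6(a+b)+2U. \tag{5}$$

*Proof:* See Appendices B–F, which treat this case alongside the others. ∎

All lower bounds also hold with prescribed initial and final states, or with $x_0=x_T$. It suffices to add a constant number of unrestricted periods at both ends of the construction.

## IV. Illustrative Examples

### A. Effect of the Reserve Limit

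Consider a unit with $S=45$ MWh, $P^C=10$ MW, $P^D=9$ MW, $\eta^C=\eta^D=0.9$, $\Delta=1$ h, and $R^+=R^-=R$. Then $a=9$, $b=10$, and $S>a+b$.

**Table II. Classification of the example unit**

| Reserve limit (MW) | BOF-MIP | AOF-MIP |
|---|---|---|
| $R=0$ | polynomial size | polynomial size |
| $0<R\le9$ | polynomial size | coupled |
| $9<R<19$ | coupled | coupled |
| $R\ge19$ | coupled | polynomial size |

For $R=18$, row 1 of Table I gives $y=(x-8.1)/0.19$. The states $10.19$ and $10.38$ are sent to $11$ and $12$, so their distance grows more than fivefold. Table II shows that correcting the BOF-MIP model changes the range of reserve limits in which such a magnification occurs, but does not remove it.

### B. Remembering One Decision

Suppose that $a/b$ is close to $4/9$, and put $g=b-2a$ and $\varepsilon=9a-4b$. Nine full charges and four full discharges change the state by the tiny amount $\varepsilon$, while idling leaves it unchanged. Suppose that $\varepsilon=gB^{-5}$. After five magnifications by a factor $B$, the two choices differ by exactly $g$. Two charges and one discharge then remove the difference. If any remaining difference is later magnified beyond $S$, this second action must be taken exactly when the first one was.

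## V. Conclusions

One-period convex hulls of storage are small, and the multi-period hull without reserves has polynomial size. With flexible reserves, a coupled unit with $S>a+b$ is arbitrarily close to units for which enumerating all mode sequences is nearly optimal. With an investment in charge capacity, this already happens for fixed data. The same holds for the accurate reserve model, so a formulation of that model cannot in general be both tight over the whole horizon and small.

Some questions remain. Theorem 2 does not decide the size for every individual coupled unit with a fixed charge capacity, and the lower bounds do not cover $S\le a+b$. The construction also uses exponentially small differences in the state, so it leaves room for small formulations that are nearly tight.

## Appendix

### A. Proof of Polynomial Size Without Coupling

In each mode, the feasible pairs $(x,y)=(x_{t-1},x_t)$ form a polygon. The upper bound on each reserve is the minimum of three nonnegative affine functions on this polygon. Equating two of them gives a line of the form $x=c$, $y=c$, or $y=x+c$, except for the four pairs in Table I.

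If $\eta=1$, those four pairs also give lines of this form. If $\eta=1/2$, rows 2 and 4 give lines $y=-x+c$. If the condition on the reserve limit in a row fails, then either one function of that pair is redundant or the reserve is identically zero. Hence, for a unit that is not coupled, each mode splits into a bounded number of polygons on which both upper bounds are affine. Their edges lie on lines $x=c$, $y=c$, or $y=\pm x+c$. Let $\Gamma$ contain these constants $c$ and all coordinates of the polygons' vertices. Its size is bounded by an absolute constant.

Take a vertex of $\mathcal H_T$. Each reserve is zero or at its upper bound. Fix these choices, the modes, and a polygon $\Pi_t$ containing $(x_{t-1},x_t)$ for each $t$. All variables are now affine in the states, so the state vector is a vertex of $\{x:(x_{t-1},x_t)\in\Pi_t\ \forall t\}$.

Link $t-1$ and $t$ if $(x_{t-1},x_t)$ lies on an edge of $\Pi_t$ with slope $\pm1$. Every maximal linked block contains a state in $\Gamma$. Otherwise, the states of the block could be moved slightly in both directions along these edges. Each state is therefore a signed sum of at most $T+1$ elements of $\Gamma$, which leaves at most $(2T+3)^{|\Gamma|}$ levels.

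Build a layered network on these levels. For each period, include an arc for every feasible choice of two levels, a mode, and extreme reserves. Every path gives a feasible schedule, and every vertex of $\mathcal H_T$ arises from a path. Hence the unit-flow polytope of the network maps linearly onto $\mathcal H_T$. ∎

### B. Building Blocks

A *step* is a set of valid inequalities for one period that we require to be tight. A *program* is a sequence of steps that starts in state $0$. The solutions that obey a program are its *runs*. Their convex hull is a face of $\mathcal H_T$. Any periods outside the program are left unrestricted.

#### 1) Forced steps and stretching

The step CHARGE imposes $u=a$ and adds $a$ to the state. The step DISCHARGE imposes $v=b$ and subtracts $b$. We call these *forced steps*. They are feasible whenever both states lie in $[0,S]$.

The step STRETCH imposes an applicable row of Table I. For the four rows, consider the following points, with the other reserve set to zero:

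1. $u>0$ small and $y=b+u/\eta$;
2. $v>0$ small and $y=S-a-\eta v$;
3. $x=\lambda b$ and $u=\lambda a$, where $\lambda=U/(b+a/\eta)\in(0,1)$;
4. $S-x=\lambda a$ and $v=\lambda b$, where $\lambda=V/(a+\eta b)\in(0,1)$.

Since $S>a+b$, both states lie in $(0,S)$. The active flow is strictly between its bounds. The reserve is positive, and its third upper bound is slack. STRETCH therefore remains feasible under small changes of the state and of $a$.

Let $\beta$ be the slope of STRETCH. If $|\beta|<1$, we read the horizon backwards and use $S-x$ as the state. This leaves every translation of the state unchanged and replaces $\beta$ by $1/\beta$. From now on, we thus assume $|\beta|>1$.

We use the following *ordering rule*. Suppose that an interval of length at least $a+b$ contains $x$ and $x+ia-jb$. Then $i$ additions of $a$ and $j$ subtractions of $b$ can be ordered so as to stay in the interval. Indeed, while both kinds remain, one of them stays inside, and afterwards the motion to the endpoint is monotone.

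**Lemma 1.** *There are a compact interval $\mathcal J\subset\mathcal O$ of positive length and constants $x^\circ$, $\mu>0$, $c_0\ge1$ such that the following hold for all $a\in\mathcal J$, with $I=[\mu,S-\mu]$.*

*(i) $I$ has length at least $a+b$. It contains $a$ and all points within $\mu$ of $b$ or of $x^\circ$.*

*(ii) STRETCH is feasible from every $x$ within $\mu$ of $x^\circ$. It leads to $\beta x+\kappa(a)\in I$, where $\kappa$ is affine.*

*(iii) From any point of $I$, at most $c_0$ forced steps inside $I$ lead to within $\mu/4$ of $x^\circ$. The same holds with target $b$.*

*Proof:* Parts (i) and (ii) hold by continuity for small $\mu$ and $\mathcal J$. Choose $a_0$ in the interior of $\mathcal J$ with $a_0/b$ irrational. The numbers $ia_0-jb$ with integers $i,j\ge0$ are dense in $\mathbb R$. Finitely many of them thus approximate every point of $[-S,S]$ to within $\mu/8$. Shrink $\mathcal J$ around $a_0$ until the same pairs $(i,j)$ achieve $\mu/4$ throughout $\mathcal J$. The ordering rule gives (iii). ∎

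We call the operation in (iii) with target $x^\circ$ *recentering*.

#### 2) Switches

A *switch* is a step with exactly two outcomes, off and on, each of which translates the state. Its position is therefore an affine function of the change of state. Compared with off, turning on an *up-switch* adds $\alpha>0$, and turning on a *down-switch* subtracts $\gamma>0$.

For Theorems 2 and 3, an up-switch imposes $v=0$ and $u=a\delta$. A down-switch imposes $u=0$ and $v=b(1-\delta)$. Off means idle, so $\alpha=a$ and $\gamma=b$.

For Theorem 4, we use switches that do not mention $\delta$. An up-switch makes $u/a+v/b\le1$ tight. Its outcomes are $-b$ and $+a$, so $\alpha=a+b$. The down-switch depends on $U$.

- If $U>b$, make $\rho^+\le b-v+u/\eta$ and $\rho^+\le U(1-v/b)$ tight. The outcomes are $+\eta(U-b)$ and $-b$, so $\gamma=b+\eta(U-b)$.
- If $U<b$, make $\rho^+\le U$ and $\rho^++v+(b-U)u/a\le b$ tight. The outcomes are $+a$ and $-(b-U)$, so $\gamma=a+b-U$.

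The validity of these inequalities and the lists of outcomes follow from (1b) and (1c), by considering $u=0$ and $v=0$ separately. In both models, each outcome is feasible if both states lie in $[U,S-U]$. No step now mentions $\delta$, so programs define faces of the projection that omits $\delta$.

In all cases, $\alpha$ and $\gamma$ are positive affine functions of $a$ with a nonconstant ratio.

**Lemma 2.** *Let $|\bar x-x^\circ|\le\mu/4$ and $|i\alpha-j\gamma|\le\mu/2$. There is a sequence of $O(i+j+1)$ steps, called an $(i,j)$-packet, that consists of $i$ up-switches, $j$ down-switches, and forced steps, and has two properties. With all switches off, it takes $\bar x$ to within $\mu/4$ of $x^\circ$. From every state within $\mu/2$ of $\bar x$, it is feasible both with all switches off and with all switches on.*

*Proof:* For the first kind of switch, use the ordering rule to keep the all-on trajectory from $\bar x$ inside $I$. The all-off trajectory is constant. Shifting either by at most $\mu/2$ keeps it in $[0,S]$.

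For the second kind, we have $\mu\le\min\{a,b\}\le\gamma\le\alpha=a+b$. By the ordering rule, we can order the switches so that the partial sums of their contributions lie in $[-\gamma,\alpha]$. Before each switch, use forced steps in one direction to bring the all-off trajectory to within $(a+b)/2$ of $S/2$. Recenter it after the last switch.

From the first switch to the last, the all-off trajectory stays within $\frac32(a+b)$ of $S/2$. All trajectories under consideration then stay within $3(a+b)$ of $S/2$, and hence in $[U,S-U]$ by (5). Before and after this part, they are within $\mu$ of a trajectory in $I$. ∎

### C. Delay Circuits

A *delay circuit* consists of rounds $1,\dots,K$ and a finite set $L$ of positive integer delays. Each round has one of the types SOURCE, NOT, TEST, and ERASE. Rounds of the first two types are *writers*. The *fan-in* of an integer $k$ is the number of writers among the numbers $k-\ell$ with $\ell\in L$. We require fan-in at most 3 for every integer, fan-in 0 for SOURCE rounds, and fan-in 1 for NOT rounds.

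Round $k$ reads a number $s_k$ and writes a bit $z_k$, where

$$s_k=\sum_{\ell\in L}z_{k-\ell}\in\{0,1,2,3\}.$$

A SOURCE round writes a freely chosen bit, and a NOT round writes $1-s_k$. For all other integers, $z_k=0$. A vector of source bits is *accepted* if $s_k=1$ in every TEST round.

**Lemma 3.** *Let $M$ be a 0/1 matrix with at most $N\ge2$ rows and columns, and at most three ones in each row and column. One can construct in polynomial time a delay circuit with $O(N\log^2N)$ rounds that accepts a source vector $z$ if and only if $M(\mathbf 1-z)=\mathbf 1$.*

*Proof:* We first route the bits through a layered network, and then lay the network out in time.

*Routing.* Let $w$ be the least power of two with $w\ge3N$. Each layer has its nodes at some of the positions $0,\dots,w-1$. Number the rows and columns from 0. Column $i$ starts at position $3i$. The first transition sends one arc for each one in this column to a separate position among $3i,3i+1,3i+2$. We next permute these copies so that those needed by row $r$ lie among $3r,3r+1,3r+2$. The last transition joins them at $3r$.

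By the theorem of Beneš [12], any permutation of the positions is a product of $2\log_2w-1$ permutations, each of which changes only one fixed binary digit. The factors are computable in polynomial time. We use one transition per factor. In every transition, the arcs then use at most three distinct shifts $\sigma_0,\sigma_1,\sigma_2\in(-w,w)$.

*Separating the arcs.* Subdivide each arc from $p$ with shift $\sigma_j$ by a node at position $p+2wj$. This gives layers $0,\dots,H$, where $H=O(\log w)$ is even. The two halves of a transition use the shift sets $\{0,2w,4w\}$ and $\{\sigma_j-2wj:j=0,1,2\}$. Let $\Sigma_h$ be the shift set leading into layer $h$. We claim:

(∗) If $p$ is a node of layer $h-1$, $\sigma\in\Sigma_h$, and $p+\sigma$ is a node of layer $h$, then these two nodes are joined by an arc.

For a first half, the number $p+2wj$ determines $p$ and $j$. For a second half, the number $p+2wj+\sigma_{j'}-2wj'$ can lie in $[0,w)$ only if $j=j'$. This proves (∗). All positions now lie in $[0,5w)$, and all shifts lie in $(-5w,5w)$.

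*Layout.* Put $W=20w$, $D_h=(H+h)W$, $t_0=1$, and $t_h=t_{h-1}+D_h$. Node $p$ of layer $h$ becomes round $t_h+p$. It has type SOURCE if $h=0$, TEST if $h=H$, and NOT otherwise. All other rounds up to $K=t_H+w=O(N\log^2N)$ have type ERASE. Let

$$L=\{D_h+\sigma:\ 1\le h\le H,\ \sigma\in\Sigma_h\}.$$

A round of layer $i$ plus a delay $D_h+\sigma$ lies in the window $t_i+D_h+(-5w,10w)$. For fixed $i$, the numbers $t_i+D_h$ are distinct and lie in $(t_i+HW,\,t_i+2HW]$. These ranges are disjoint for different $i$, since $t_{i+1}-t_i>HW$. All the numbers $t_i+D_h$ are congruent modulo $W$, so the windows are pairwise disjoint.

Every fan-in is thus at most 3. Layer 0 precedes all windows. Layer $h\ge1$ lies in the window around $t_{h-1}+D_h$, so by (∗) its nodes read exactly their predecessors in the network. Each intermediate node has one predecessor. Every source bit is negated $H-1$ times, which is odd. The test for row $r$ therefore reads $\sum_iM_{ri}(1-z_i)$, where $z_i$ is the source bit of column $i$. ∎

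### D. Simulating a Circuit With the State of Charge

#### 1) Choice of constants

Choose coprime positive integers $m,n$ such that $m/n$ is interior to the range of $\alpha/\gamma$ on $\mathcal J$. The equation

$$mQ-nA=1$$

has arbitrarily large positive integer solutions, and $A/Q\to m/n$ along them. Fix one for which $A/Q$ is also interior to this range, $Q>3n$, $A>3m$, and $\gamma/Q\le\mu/16$ on $\mathcal J$. Define

$$g=m\gamma-n\alpha,\qquad\varepsilon=Q\alpha-A\gamma.$$

Then $\alpha=Ag+m\varepsilon$ and $\gamma=Qg+n\varepsilon$, so

$$i\alpha-j\gamma=(iA-jQ)g+(im-jn)\varepsilon. \tag{6}$$

For $\xi$ near 0, define $a(\xi)$ by $\alpha/\gamma=(A+m\xi)/(Q+n\xi)$. This is a fractional linear function of $\xi$ with nonzero derivative. At $a=a(\xi)$ we have $g=\gamma/(Q+n\xi)$ and $\varepsilon=\xi g$. Fix $\xi_0\in(0,1]$ and $g_0>0$ such that $|\xi|\le\xi_0$ implies $a(\xi)\in\mathcal J$ and $g_0\le g\le\mu/8$. Finally, fix an integer $q$ so large that $B=\beta^{2q}$ satisfies

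$$\frac2{B-1}\le\xi_0,\qquad\frac{4+2Qm}{B-1}\le\frac12,\qquad Bg_0>2S. \tag{7}$$

None of these constants depends on the circuit.

For a circuit with $K$ rounds and delays $L$, let $\xi_L=\sum_{\ell\in L}B^{-\ell}$. Call $a(\xi)$ *admissible* if $|\xi-\xi_L|\le B^{-K-1}$. In that case $|\xi|\le2/(B-1)$.

**Lemma 4.** *For every admissible $a$, there is a program with $O(K)$ steps and one designated switch per SOURCE round, such that the vectors of positions of these switches over all runs are exactly the accepted source vectors.*

The rest of this section proves the lemma.

#### 2) The program

We construct the program together with a *reference state*, which stays in $I$ and does not depend on the run. The *deviation* of a run is its state minus the reference. Start with CHARGE and recenter, with deviation zero. Each round then has three parts.

First, execute the packets listed below. The reference follows their all-off trajectories.

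| Type | Packets | Effect of turning one packet on | $\tau$ |
|---|---|---|---|
| SOURCE | one $(Q,A)$-packet | $\varepsilon$ | 0 |
| NOT | one $(Q-n,A-m)$-packet | $g+\varepsilon$ | 1 |
| ERASE | three $(n,m)$-packets | $-g$ | 0 |
| TEST | none | – | 1 |

These packets exist by Lemma 2, because each effect has absolute value at most $2g\le\mu/4$.

Second, add $\tau g$ to the reference. This takes no period.

Third, repeat $2q$ times: recenter the reference and apply STRETCH. Then recenter once more. This part multiplies the deviation by $B$.

Each round has a bounded number of steps. Let $d_k$ be the deviation at the start of round $k$, and let $d_{K+1}$ be the final deviation.

#### 3) The content of the state

Suppose that rounds $i<k$ follow the rules of the circuit and satisfy

$$d_{i+1}=B(d_i-s_ig+z_i\varepsilon). \tag{8}$$

Since $d_1=0$, we get $d_k/g=\sum_{i<k}B^{k-i}(\xi z_i-s_i)$. Substituting the definitions of $s_i$ and $\xi_L$ gives

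$$\frac{d_k}g=(\xi-\xi_L)\sum_{i<k}z_iB^{k-i}+\sum_{\substack{i<k,\ \ell\in L\\ i+\ell\ge k}}z_iB^{k-i-\ell}.$$

For $k\le K+1$, the first term has absolute value at most $1/(B-1)$. In the second sum, the terms with $i+\ell=k$ add up to $s_k$. The other terms add up to at most $3/(B-1)$, since every fan-in is at most 3. Hence

$$|d_k/g-s_k|\le\frac4{B-1}\le\frac12,\qquad |d_k|\le\tfrac72g\le\mu/2. \tag{9}$$

#### 4) Every run gives an accepted vector

Consider any run. We prove (8) by induction, so we may assume (9) for round $k$. Suppose that $i$ up-switches and $j$ down-switches are on in this round. We do not assume that the switches of a packet agree.

We have $0\le i\le Q$ and $0\le j\le A$, so $|im-jn|\le Qm$. By (6), (7), and (9), the number

$$\frac{d_{k+1}}{Bg}=\frac{d_k+i\alpha-j\gamma-\tau g}{g}$$

is within $1/2$ of the integer $s_k+iA-jQ-\tau$. If this integer were nonzero, then $|d_{k+1}|\ge Bg_0/2>S$. This is impossible, since the state and the reference both lie in $[0,S]$. Thus $iA-jQ=\tau-s_k$. As $mQ-nA=1$, it follows that

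$$(i,j)=(s_k-\tau)(n,m)+z(Q,A)$$

for an integer $z$. Consequently $d_{k+1}=B(d_k-s_kg+z\varepsilon)$. It remains to identify $z$.

- In a SOURCE round, $s_k=\tau=0$. Hence $z\in\{0,1\}$, and all switches have position $z$. We take $z$ as the source bit and designate the first switch.
- In a NOT round, $s_k\in\{0,1\}$ and $0\le(s_k-1)n+zQ\le Q-n$. Hence $z=1-s_k$.
- In an ERASE round, $0\le s_kn+zQ\le3n<Q$. Hence $z=0$.
- In a TEST round, $i=j=0$. Hence $s_k=1$ and $z=0$.

This proves (8) and shows that all tests are passed.

#### 5) Every accepted vector gives a run

In SOURCE and NOT rounds, turn the packet on exactly when $z_k=1$. In ERASE rounds, turn on the first $s_k$ packets. Leave all other switches off. Then (8) holds in every round, and so does (9).

Each packet starts with a deviation of absolute value at most $\frac72g\le\mu/2$, so it is feasible by Lemma 2. During the third part of round $k$, the absolute deviation grows to $|d_{k+1}|\le\mu/2$. The forced steps therefore stay in $[0,S]$, and every STRETCH starts within $3\mu/4$ of $x^\circ$. By Lemma 1, the trajectory is feasible. This proves Lemma 4. ∎

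### E. Proof of the Lower Bounds for Storage Operation

*(a)* For a node $p$ of $G$ with degree $d$, introduce binary variables $y_{p,0},\dots,y_{p,d}$ and $y'_{p,1},\dots,y'_{p,d}$, with

$$y_{p,i-1}+y'_{p,i}=1,\qquad y'_{p,i}+y_{p,i}=1\qquad(1\le i\le d).$$

If $e$ is the $i$th edge at $p$ and the $j$th edge at $p'$, add a binary variable $f_e$ and the equation $y_{p,i}+y_{p',j}+f_e=1$. The solutions project, through the variables $y_{p,0}$, onto the stable sets of $G$. The system has $O(N)$ variables and equations, with at most three ones in each row and column.

By Lemmas 3 and 4, for every admissible $a$ there is a program with $O(N\log^2N)$ steps whose face maps affinely onto $\operatorname{STAB}(G)$. The admissible values contain an open interval.

*(b)* Apply (a) to the graphs in (4), with $\Theta(T/\log^2T)$ nodes and edges.

*(c)* Exact Cover by 3-Sets is NP-complete even when each element lies in at most three sets [13, problem SP2]. It asks whether $My=\mathbf 1$ has a binary solution, for a matrix as in Lemma 3. Take $a=a(\xi_L)$, and choose $x^\circ$ and $\mu$ rational. Then $a$ and all reference states are rational numbers of polynomial length, and the program is computable in polynomial time. Minimize the sum of the slacks of its inequalities, including the one for the initial state. The minimum is zero exactly when a run exists, that is, when there is an exact cover.

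For the last statement, fix an integer $j$. Take the union of the intervals from (b) over all $\mathcal O$ and all sufficiently large $T\ge j$ with $c\log T\ge1$. This union is open and dense in $\mathcal P$. The intersection of these unions over all $j$ has the stated property. ∎

### F. Proof of the Lower Bounds for Storage Investment

Choose an open interval $\mathcal O\subset(a_{\min},a_{\max})$ on which the assumptions hold. Given a circuit with $K$ rounds, let $a^*=a(\xi_L)$. The derivative of $a(\xi)$ is bounded away from zero on $[-\xi_0,\xi_0]$. Hence all values within $c_1B^{-K}$ of $a^*$ are admissible, for a constant $c_1>0$. We construct a face on which the variable $a$ equals one such value.

#### 1) Fixing the investment

CHARGE, DISCHARGE, and STRETCH are defined by inequalities that remain linear and valid when $a$ is a variable. Construct the following program, choosing its forced steps for the value $a^*$. The integers $\Lambda$ and $F$ are specified below.

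1. Start with CHARGE, and continue with forced steps inside $I$ until CHARGE has been used $\Lambda$ times. This takes $O(\Lambda)$ steps, since some forced step is always available and at most $S/b$ discharges can be consecutive.
2. Repeat $F$ times: recenter and apply STRETCH.
3. Move to within $\mu/4$ of $b$ by Lemma 1, apply DISCHARGE, and require the final state to be 0.

Ignore feasibility and the final requirement for the moment. The state after $t$ steps is then an affine function of $a$, with some slope $\lambda_t$. CHARGE adds 1 to the slope, DISCHARGE leaves it unchanged, and STRETCH maps $\lambda$ to $\beta\lambda+\kappa'$. One repetition in part 2 thus maps $\lambda$ to $\beta(\lambda+i)+\kappa'$, with $0\le i\le c_0$.

Let $\omega=(1+|\beta|)/2>1$. Fix a constant $\Lambda\ge3c_0$ so large that each such repetition multiplies any $|\lambda|\ge\Lambda$ by at least $\omega$. The absolute slope $\lambda^*$ after part 2 is then at least $\omega^F\Lambda$. All absolute slopes are at most $\lambda^*+c_0$, and the final one is at least $\lambda^*-c_0$. Therefore

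$$|\lambda_{\rm end}|\ge\omega^F,\qquad|\lambda_t|\le2|\lambda_{\rm end}|\quad\text{for all }t.$$

At $a^*$, the final state is within $\mu/4$ of 0. So exactly one value $a'$ makes it 0, and

$$|a'-a^*|\le\frac{\mu}{4|\lambda_{\rm end}|}\le\mu\,\omega^{-F}.$$

Some $F=O(K)$ makes $a'$ admissible. Replacing $a^*$ by $a'$ moves each state by at most $\mu/2$. The intermediate states thus stay in $[0,S]$, and each STRETCH starts within $3\mu/4$ of $x^\circ$. Hence the program has a run, and every run has $a=a'$ and ends in state 0.

#### 2) Appending the circuit

On the face just constructed, all valid inequalities of the operation model with capacity $a'$ are valid. Append the program of Lemma 4 for $a'$. This gives a face of a face of $\mathcal H_T$, using $O(K)$ periods in total. The size bound follows as in Appendix E, and the upper bound is (3).

For NP-hardness, let $f_1$ and $f_2$ be the sums of the slacks of the first and second program. They have rational coefficients of polynomial length, and they are computable in polynomial time. We have $f_1\ge0$ on $\mathcal H_T$, and $f_2\ge0$ wherever $f_1=0$.

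Every vertex of $\mathcal H_T$ is a vertex of an LP with fixed modes, so it has polynomial encoding length. Hence there is a polynomial $\pi$ such that, at every vertex, $|f_2|\le2^{\pi(T)}$ and either $f_1=0$ or $f_1\ge2^{-\pi(T)}$. The minimum of $2^{2\pi(T)+1}f_1+f_2$ over $\mathcal H_T$ is therefore zero if the combined program has a run, and positive otherwise. This decides the exact cover instance of Appendix E. ∎
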